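# A Sharp Noise Threshold for Efficient Safe Control of Eigenvalue Observable Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter under sensor attack must guard every state that the data leave plausible. For noise-free, $q$-eigenvalue observable linear systems with $s\le q$ attacked sensors, Tan, Ong, Tabuada and Ames obtain an efficient but conservative filter by voting in each eigenspace. We study how much conservatism is unavoidable when the measurements carry bounded noise. An efficient filter is compared with the exact filter designed for $\kappa$ times more noise, and is allowed an extra margin proportional to the noise level. The answer depends on a condition number $\beta\ge1$ of the voting scheme.

For every fixed ratio $1<q/s<2$, we achieve $\kappa=1+\beta$ in polynomial time, and we prove that every smaller $\kappa$ is NP-hard, whatever the constant in the margin. For $q=s$ the same hardness holds, and our algorithm is quasi-polynomial. For $q\ge2s$ and $\kappa<1+\beta$, eigenspace voting with a noise tolerance has exactly the smallest margin attainable in polynomial time, unless P = NP. The lower bounds are worst-case over plants with the given $\beta$. They hold for diagonal plants with distinct eigenvalues, one input and arbitrarily small noise bounds.

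## I. Introduction

A controller for a cyber-physical system may have to act on measurements chosen partly by an adversary. With enough sensor redundancy the state can still be recovered [6]. Under a *severe* attack it cannot, since several distant states may explain the same data. Safety can then be enforced by imposing a control barrier function (CBF) condition [4], [5] at all of them [2]. This requires maximizing a few linear functions over the plausible states at every time step.

Secure state reconstruction is NP-hard in general, but Mao et al. [7] showed that majority voting solves it if each eigenvalue is observed by $2s+1$ sensors. Tan, Ong, Tabuada and Ames [1] extend voting to $q+1$ observers per eigenvalue, where $s\le q\le 2s$. They bound the CBF condition by maximizing in each eigenspace separately, and they tighten the bound by examining several eigenspaces jointly. They leave measurement noise to future work. The filter of [3] handles bounded noise, but it solves one linear program for each of the $\binom ps$ possible attack sets among $p$ sensors.

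Voting and medians are known to tolerate noise when the intact sensors form a majority [8], [9]. On the negative side, the reduction in [7] uses $A=I$, and the hardness results for estimation with outliers [10]–[12] concern general static models. These results do not cover eigenvalue observable systems. To our knowledge, no computational limit on conservatism was known in the setting of [1], with or without noise.

This paper establishes such a limit for scalar sensors with bounded noise. The contributions are the following.

1. We give an algorithm whose conservatism is at most that of inflating the noise bound by $1+\beta$, plus a margin of the order of the noise. It is polynomial if $q\ge\rho s$ for a fixed $\rho>1$, and quasi-polynomial for all $q\ge s$ (Theorem 1).
2. For each fixed ratio $1\le q/s<2$, we show that any smaller inflation factor is NP-hard to achieve with any margin proportional to the noise (Theorem 2).
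3. For $q\ge2s$ and every inflation factor below $1+\beta$, we show that improving the worst-case margin of the voting bound of [1], adapted to noise, is NP-hard (Proposition 1 and Theorem 3).

Our algorithm borrows the idea of branching on erased positions from the list decoding of interleaved codes by Gopalan, Guruswami and Raghavendra [13]. The lower bounds rest on Chan's hardness theorem for constraint satisfaction [14] and on biased rounding as used in [15], [16].

**Notation:** We write $[p]=\{1,\dots,p\}$. Inequalities and maxima of vectors are entrywise. The norm $\|\cdot\|$ is the maximum norm unless stated otherwise.

## II. Preliminaries and problem formulation

We use the model of [3]:
$$x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y(\tau)=Cx(\tau)+e(\tau)+d(\tau),\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The attack $e$ is arbitrary on a fixed unknown set of at most $s$ sensors and zero elsewhere. The noise satisfies $|d_i(\tau)|\le\delta$. The safe set is $\{x:Hx+g\ge0\}$.

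### A. Safety filter under bounded noise

Fix a time $t\ge n$. Let $\mathcal O_i$ have rows $C_i,C_iA,\dots,C_iA^t$. Let $Y_i\in\mathbb R^{t+1}$ be the record of sensor $i$ after subtracting the response to the past inputs $U$.

Sensor $i$ *fits* $x$ *at level* $\varepsilon$ if $\|Y_i-\mathcal O_ix\|\le\varepsilon$, and otherwise it *rejects* $x$. Define
$$\mathcal X(\varepsilon)=\{x:\text{at most $s$ sensors reject $x$ at level }\varepsilon\}.$$
Then $\mathcal X(\delta)$ is the set of plausible initial states. It contains the true one.

For a rate $\gamma\in(0,1)$, the CBF condition at a current state $x$ is $H(Ax+Bu)+g\ge(1-\gamma)(Hx+g)$. As in [1], it holds at all plausible current states exactly when
$$HBu\ge M_\delta+Q(U),\qquad M_\varepsilon:=\max_{x\in\mathcal X(\varepsilon)}Kx.\tag{2}$$
Here $K_0=H((1-\gamma)I-A)$, $K=K_0A^t$ and $Q(U)=K_0\sum_{\tau<t}A^{t-1-\tau}Bu(\tau)-\gamma g$. Replacing $M_\delta$ by any upper bound preserves the safety guarantee as long as the constraint stays feasible.

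### B. Voting schemes

Sensor $i$ *observes* the eigenvalue $\lambda$ if $C_iv\neq0$ for every eigenvector $v$ of $\lambda$. The system is *$q$-eigenvalue observable* if each eigenvalue has at least $q+1$ observers [7]. We assume $q\ge s$ throughout.

Choose a basis of generalized eigenvectors that is closed under conjugation and real for the real eigenvalues. Keep one coordinate from each conjugate pair. This gives *modal coordinates* $\xi_j:\mathbb R^n\to\mathbb F_j$, $j\in[r]$, with $\mathbb F_j\in\{\mathbb R,\mathbb C\}$, which identify $\mathbb R^n$ with $\prod_j\mathbb F_j$. Put $|x|_\xi=\max_j|\xi_j(x)|$.

**Definition 1** (Voting scheme). A *voting scheme of order $q$ and gain $\beta$* consists of modal coordinates, panels $\mathcal N_j\subseteq[p]$ of $q+1$ sensors each, and real-linear maps $L_{j,i}:\mathbb R^{t+1}\to\mathbb F_j$ for $i\in\mathcal N_j$, such that
$$L_{j,i}\mathcal O_i=\xi_j,\qquad |L_{j,i}W|\le\|W\|\quad\text{for all }W,\tag{3}$$
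$$\|\mathcal O_ix\|\le\beta|x|_\xi\quad\text{for all }x\text{ and all }i\in[p].\tag{4}$$
The *vote* of sensor $i$ on coordinate $j$ is $z_{j,i}=L_{j,i}Y_i$.

Thus $\beta$ bounds the growth of an error that passes from the measurements to the modal coordinates and back. A scheme does not depend on the data.

**Lemma 1.** *Every $q$-eigenvalue observable system has a voting scheme of order $q$. Every scheme has $\beta\ge1$.*

*Proof.* Let $\mathcal N_j$ consist of observers of the eigenvalue $\lambda$ to which $\xi_j$ belongs, and let $i\in\mathcal N_j$. The complex kernel of $\mathcal O_i$ is $A$-invariant, so it is the direct sum of its intersections with the generalized eigenspaces. The intersection belonging to $\lambda$ contains no eigenvector and is therefore zero. Hence $\xi_j$ vanishes on $\ker\mathcal O_i$ and factors as $L_{j,i}\mathcal O_i$. Rescaling $\xi_j$ gives (3), and (4) holds for large enough $\beta$. Together, (3) and (4) give $|x|_\xi\le\beta|x|_\xi$. ∎

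Write $[Kx]_k=\sum_j\operatorname{Re}(K_{kj}\xi_j(x))$ with $K_{kj}\in\mathbb F_j$, and set
$$\sigma=\max_{|x|_\xi\le1}Kx,\qquad\text{so that}\quad\sigma_k=\sum_j|K_{kj}|.$$
The vector $\delta\sigma$ is the margin that covers an error of $\delta$ in every modal coordinate.

**Definition 2** (Tightness). For $\kappa\ge1$ and $c\ge0$, a bound $\widehat M$ is *$(\kappa,c)$-tight* if
$$M_\delta\le\widehat M\le M_{\kappa\delta}+c\,\delta\sigma.$$

A filter built on such a bound admits only safe inputs. It also admits every input that satisfies (2) with margin $c\delta\sigma$ under $\kappa$ times more noise. The following margin will appear repeatedly:
$$c^*(\kappa)=2-\frac{\kappa-1}{\beta}.$$

**Lemma 2.** *The following hold.*

1. *If $i\in\mathcal N_j$ fits $x$ at level $\varepsilon$, then $|z_{j,i}-\xi_j(x)|\le\varepsilon$.*
2. *If $x\in\mathcal X(\varepsilon)$ and $|v|_\xi\le a$, then $x+v\in\mathcal X(\varepsilon+\beta a)$.*
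3. *A $(\kappa,c^*(\kappa))$-tight bound is $(\kappa',c^*(\kappa'))$-tight whenever $\kappa\le\kappa'\le1+2\beta$.*

*Proof.* Claim 1 follows from (3), and Claim 2 from (4). Applying Claim 2 row by row gives $M_{\kappa'\delta}\ge M_{\kappa\delta}+(\kappa'-\kappa)\delta\sigma/\beta$, which proves Claim 3. ∎

For $x\in\mathcal X(\varepsilon)$, each panel contains a sensor that fits $x$. By Claim 1 the closed set $\mathcal X(\varepsilon)$ is bounded, so the maxima in (2) exist for $\varepsilon\ge\delta$.

**Problem 1** (Inflation). Given a voting scheme, find the smallest $\kappa$ for which a $(\kappa,c)$-tight bound, for some constant $c$, is computable in polynomial time.

**Problem 2** (Margin). For a given $\kappa$, find the smallest such $c$.

Running times count arithmetic operations, comparisons and square roots. For rational data and real rational schemes, as in Theorems 2 and 3, they also bound bit operations up to a polynomial factor.

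## III. Inflating the noise by $1+\beta$ suffices

We first adapt the bound of [1] to noise and then treat severe attacks.

### A. Threshold voting with a tolerance

Algorithm 5 of [1] retains the substates with at least $q+1-s$ votes and maximizes over each eigenspace separately. Counting every vote within distance $\delta$ gives
$$X_j=\{v\in\mathbb F_j:|v-z_{j,i}|\le\delta\text{ for at least }q+1-s\text{ sensors }i\in\mathcal N_j\},$$
$$\overline M_k=\sum_j\max_{v\in X_j}\operatorname{Re}(K_{kj}v).\tag{5}$$
In one real coordinate this is Marzullo's interval rule [8]. Each maximum is attained at the extreme point of one disc or at an intersection of two circles. Hence (5) is computable in polynomial time.

**Proposition 1.** *If $q\ge2s$, then $\overline M$ is $(\kappa,c^*(\kappa))$-tight for every $\kappa\in[1,1+2\beta]$.*

*Proof.* By Lemma 2, every $x\in\mathcal X(\delta)$ has $\xi_j(x)\in X_j$ for all $j$. So $\overline M\ge M_\delta$. Since $2(q+1-s)>q+1$, any two points of $X_j$ share a voter and are within $2\delta$ of each other. So $\overline M\le M_\delta+2\delta\sigma$. This is the case $\kappa=1$, and Claim 3 of Lemma 2 gives the others. ∎

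Under severe attacks, (5) has no such guarantee for any $\kappa$ and $c$. Take $A=\operatorname{diag}(1,-1)$, $x(0)=0$, $s=q=2$, and three sensors on each coordinate. Let one sensor in each triple report the trajectory of an initial value $R>2\kappa\delta$, and let the others report zero. A state rejected by two honest sensors of one triple is also rejected by a sensor of the other triple. Thus $\mathcal X(\kappa\delta)\subseteq[-\kappa\delta,\kappa\delta]^2$, while $X_1$ contains the arbitrarily large value $R$.

### B. Recounting under severe attacks

A *centerpoint* of a finite multiset in $\mathbb C$ is a point $\mu$ such that every closed half-plane containing $\mu$ contains at least a third of the multiset. One always exists and can be found in polynomial time [17]. For real votes we take a median.

If a centerpoint is more than $\delta$ from the true coordinate, all votes on its far side come from attacked sensors. Algorithm 1 tries every such possibility, dismisses those sensors from all panels, and counts again.

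> **Algorithm 1: Voting with recounts**
>
> Set $\mathcal M=\emptyset$ and call Recount($\emptyset$). Return $\widehat M=\max_{\hat x\in\mathcal M}K\hat x+\delta\sigma$.
>
> **Recount($F$):**
> 1. For each $j$, find a centerpoint $\mu_j$ of the votes $z_{j,i}$, $i\in\mathcal N_j\setminus F$. Let $\hat x$ be the state with $\xi_j(\hat x)=\mu_j$ for all $j$.
> 2. If at most $s$ of the $p$ sensors reject $\hat x$ at level $(1+\beta)\delta$, add $\hat x$ to $\mathcal M$.
> 3. For each $j$ and each closed half-plane $P$ with $\mu_j$ on its boundary, form $F'=F\cup\{i\in\mathcal N_j:z_{j,i}\in P\}$. Call Recount($F'$) once for each distinct $F'$ with $|F'|\le s$.

**Theorem 1.** *For a voting scheme of order $q\ge s$ and gain $\beta$, Algorithm 1 returns a bound that is both $(1+\beta,1)$-tight and $(1+2\beta,0)$-tight. It makes at most $2(4r(q+1))^D$ calls, each of polynomial cost, where*
$$D=\left\lfloor\log_{3/2}\frac{q+1}{q+1-s}\right\rfloor.$$
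*The time is polynomial if $q\ge\rho s$ for a fixed $\rho>1$, and quasi-polynomial in all cases.*

*Proof.* *Running time.* Put $\Phi(F)=q+1-|F|$. Every call has $|F|\le s$, so
$$|\mathcal N_j\setminus F|\ge\Phi(F)\ge q+1-s\ge1.$$
Step 3 dismisses at least a third of $\mathcal N_j\setminus F$, so $\Phi(F')\le\frac23\Phi(F)$. The recursion depth is therefore at most $D$.

As $P$ rotates about $\mu_j$, each vote other than $\mu_j$ meets its boundary twice. Each $j$ thus yields at most $4(q+1)$ sets, which gives the stated count. If $q\ge\rho s$, then $(q+1)/(q+1-s)\le\rho/(\rho-1)$. In all cases this ratio is at most $s+1$.

*Tightness.* Fix $x\in\mathcal X(\delta)$, and let $\mathcal I$ be the set of sensors that reject it at level $\delta$. Among the calls with $F\subseteq\mathcal I$, choose one with $|F|$ largest. We claim that its state $\hat x$ satisfies $|\hat x-x|_\xi\le\delta$.

Suppose instead that $|\mu_j-\xi_j(x)|>\delta$ for some $j$. Every point of
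$$P=\left\{v:\operatorname{Re}\big((v-\mu_j)\overline{(\mu_j-\xi_j(x))}\big)\ge0\right\}$$
is then more than $\delta$ from $\xi_j(x)$. By Lemma 2, the sensors voting in $P$ belong to $\mathcal I$. So $F\subsetneq F'\subseteq\mathcal I$, and $F'$ is called because $|\mathcal I|\le s$. This contradicts the choice of $F$.

By Claim 2 of Lemma 2, $\hat x\in\mathcal X((1+\beta)\delta)$. Hence $\hat x\in\mathcal M$, and $Kx\le K\hat x+\delta\sigma\le\widehat M$. This proves $M_\delta\le\widehat M$.

Step 2 ensures $\mathcal M\subseteq\mathcal X((1+\beta)\delta)$, so $\widehat M\le M_{(1+\beta)\delta}+\delta\sigma$. Claim 3 of Lemma 2 gives $(1+2\beta,0)$-tightness. ∎

**Remark 1.** At $\delta=0$ the algorithm returns $M_0$ exactly, and the argument is close to that of [13]. For fixed $q/s>1$, the hardness below is therefore caused by the noise bound being positive.

## IV. Smaller inflation is NP-hard

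We construct sensors whose mutual consistency is hard to decide at the scale of the noise. The shared attack budget then passes this difficulty to the coordinate that matters for safety.

### A. A hard consistency problem

We use Chan's theorem for the Hadamard predicate [14]. Fix $w=2^\ell-1\ge3$ and $\eta>0$. Consider lists of Boolean constraints, with repetitions allowed, in which each constraint involves $w$ distinct variables and accepts $w+1$ patterns. It is NP-hard to distinguish lists in which some assignment satisfies a fraction at least $1-\eta$ from lists in which every assignment satisfies a fraction at most $(w+1)2^{-w}+\eta$.

Let there be $\nu$ variables. A *term* is a pair $(S,b)$ with $S\subseteq[\nu]$, $|S|=w$ and $b\in\{\pm1\}^S$. An assignment $a\in\{\pm1\}^\nu$ *matches* it if $a|_S=b$.

Take $\eta=2^{-w}$, and duplicate the constraints so that their number is an even integer $2G$. Replace each constraint by the terms of its accepted patterns. The number of matched terms equals the number of satisfied constraints, so we obtain the following.

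**Lemma 3** ([14]). *For each $w=2^\ell-1\ge3$, given a list of $2G(w+1)$ terms in which none occurs more than $2G$ times, it is NP-hard to distinguish:*

- *YES: some assignment matches at least $G$ terms.*
- *NO: every assignment matches at most $4w2^{-w}G$ terms.*

In a NO instance, even a weak correlation with $G$ terms is impossible.

**Lemma 4.** *Let $0<\theta\le1$ and $e^{\theta^2w/4}>4w$. In a NO instance, every $v\in[-1,1]^\nu$ satisfies $\sum_{j\in S}b_jv_j\ge\theta w$ for fewer than $G$ terms $(S,b)$ of the list.*

*Proof.* Draw independent signs $a_j$ with mean $\theta v_j/2$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. A term satisfying the inequality is therefore matched with probability
$$2^{-w}\prod_{j\in S}\left(1+\frac{\theta b_jv_j}{2}\right)\ge2^{-w}\exp\left(\frac{\theta^2w}{2}-\frac{\theta^2w}{4}\right)>4w2^{-w}.$$
With $G$ such terms, the expected number of matches would exceed $4w2^{-w}G$. ∎

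### B. The plant

Fix rational $\beta\ge1$, $\kappa\in[1,1+\beta)$, $\gamma\in(0,1)$ and $\delta>0$. Put
$$\theta=\frac{1+\beta-\kappa}{\beta\kappa}\in(0,1],$$
and fix $w=2^\ell-1\ge\max\{3,\beta\}$ large enough for Lemma 4.

The state is $(x_0,x_1,\dots,x_\nu)$, with $n=\nu+1$, $t=n$ and
$$A=\operatorname{diag}\left(1,\tfrac1n,\tfrac2n,\dots,\tfrac\nu n\right).$$
A scalar input is added to $x_0$, and all past inputs are zero. The safe set is given by $1-x_0\ge0$ and $1+x_0\ge0$. Hence $Kx=(\gamma x_0,-\gamma x_0)$, and (2) reads
$$[M_\delta]_2-\gamma\le u\le\gamma-[M_\delta]_1.\tag{6}$$

Two kinds of sensors measure $x_1,\dots,x_\nu$.

- **Anchors.** For each $j\in[\nu]$ there are $q+1$ sensors with $C_ix=x_j$. They report $Y_i=0$.
- **Tests.** For every possible term $(S,b)$ there are $2G$ sensors with $C_ix=\frac\beta w\sum_{j\in S}b_jx_j$. Their total number $T=2G\,2^w\binom\nu w$ is polynomial, since $w$ is fixed.

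For each occurrence of $(S,b)$ in the list, a separate test of that type is *active*. It reports
$$Y_i=(1+1/\beta)\,\delta\,\mathcal O_ib,$$
where $b$ is extended by zeros. The remaining tests are *idle* and report the constant $(1+\beta)^2\delta$.

The values $s\le q$ and the sensors on $x_0$ are specified later. These sensors include $q+1$ with $C_ix=x_0$, and any others have $C_ix=\beta x_0$. So the plant is $q$-eigenvalue observable.

For the voting scheme, take $\xi_j(x)=x_j$. Use the anchors and those $q+1$ sensors as panels, and let each $L_{j,i}$ read the sample at time zero. All eigenvalues lie in $(0,1]$ and every row of $C$ has absolute sum at most $\beta$, so (4) holds. The scheme has gain $\beta$, and $\sigma=(\gamma,\gamma)$.

No scheme for this plant has smaller gain. Indeed, (3) forces $|\xi_j(x)|\le|x_j|$ for $j\in[\nu]$, and a test of type $(S,b)$ has $\|\mathcal O_ib\|=\beta$.

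**Lemma 5.** *Let $q\ge s$.*

1. *In a YES instance there are $x_1,\dots,x_\nu$ such that, for any $x_0$, all anchors and at least $G$ tests fit $x$ at level $\delta$.*
2. *In a NO instance, every $x\in\mathcal X(\kappa\delta)$ is rejected at level $\kappa\delta$ by more than $T-G$ tests.*

*Proof.* For Claim 1, take $x_j=\delta a_j$, where $a$ matches at least $G$ terms. The anchors fit. The active test of a matched term has $\mathcal O_ix=\delta\mathcal O_ib$, so its residual is $(\delta/\beta)\|\mathcal O_ib\|=\delta$.

For Claim 2, let $x\in\mathcal X(\kappa\delta)$. Each $j\in[\nu]$ has more than $s$ anchors, so $|x_j|\le\kappa\delta$. An idle test has residual at least $(1+\beta)^2\delta-\beta\kappa\delta>\kappa\delta$, and so rejects $x$. If an active test fits $x$, its sample at time zero gives
$$(1+\beta)\delta-\frac\beta w\sum_{j\in S}b_jx_j\le\kappa\delta.\tag{7}$$
With $v_j=x_j/(\kappa\delta)$, this says $\sum_{j\in S}b_jv_j\ge\theta w$. By Lemma 4, fewer than $G$ tests fit. ∎

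### C. Severe attacks

**Theorem 2.** *Fix rationals $\beta\ge1$, $1\le\kappa<1+\beta$, $c\ge0$ and $1\le\rho<2$. Computing a $(\kappa,c)$-tight bound is NP-hard for systems supplied with a voting scheme of order $q=\lceil\rho s\rceil$ and gain $\beta$. This holds for every fixed rational $0<\delta\le1/(\kappa+c)$, with diagonal $A$, distinct eigenvalues and one input, and for data generated with $d\equiv0$.*

*Proof.* Choose $s=\lceil(2T+1)/(2-\rho)\rceil$, so that $2s-q\ge2T$. Fix a rational $R>1$. Place exactly $q+1$ sensors on $x_0$, each with $C_ix=x_0$, in three groups:

| Group | Size | Report at time $\tau$ |
|---|---|---|
| 1 | $n_1=q+1-s+T$ | $0$ |
| 2 | $n_2=n_1-G$ | $R$ |
| 3 | $n_3=2s-q-1-2T+G$ | $(-1)^\tau R$ |

The sizes are nonnegative, they sum to $q+1$, and
$$T+n_2+n_3=s,\qquad (T-G)+n_1+n_3=s.\tag{8}$$
By the first identity, the data arise from $x(0)=0$ and $d\equiv0$ when the tests and Groups 2 and 3 are attacked.

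In a YES instance, take the state from Lemma 5 with $x_0=R$. It is rejected only by Groups 1 and 3 and by at most $T-G$ tests. By (8) it is plausible. Every $(\kappa,c)$-tight bound therefore has $\widehat M_1\ge\gamma R>\gamma$.

In a NO instance, let $x\in\mathcal X(\kappa\delta)$. More than $T-G$ tests reject it. Group 3 also rejects it, because the response of $x_0$ is constant and $R>\kappa\delta$. By (8), some sensor of Group 1 must fit $x$, so $|x_0|\le\kappa\delta$. Every $(\kappa,c)$-tight bound therefore has $\widehat M_1\le\gamma(\kappa+c)\delta\le\gamma$.

Comparing $\widehat M_1$ with $\gamma$ decides the problem of Lemma 3. ∎

For $1<\rho<2$, Theorems 1 and 2 solve Problem 1: the answer is $\kappa=1+\beta$, unless P = NP. For $\rho=1$, the same value is the threshold for quasi-polynomial time, unless NP has quasi-polynomial algorithms.

**Remark 2** (Effect on the input). The obstruction also applies to filters that never compute a bound. Take $R=3/2$ and, in addition, $\delta\le1/4$. Every plausible state is fitted by Group 1 or Group 2, so $-\delta\le x_0\le R+\delta$ and (6) is feasible.

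In a YES instance, (6) forces $u\le-\gamma/2$. In a NO instance, $u=0$ satisfies the CBF condition throughout $\mathcal X(\kappa\delta)$. Consider a polynomial-time filter that satisfies (2) whenever it is feasible. Unless P = NP, it must change the nominal input $0$ by at least $\gamma/2$ on some NO instances. This unnecessary correction does not shrink with $\delta$.

### D. Optimality of threshold voting when $q\ge2s$

**Theorem 3.** *Fix rationals $\beta\ge1$, $1\le\kappa<1+\beta$, $0\le c<c^*(\kappa)$ and $\rho\ge2$. Computing a $(\kappa,c)$-tight bound is NP-hard for systems supplied with a voting scheme of order $q=\lceil\rho s\rceil$ and gain $\beta$. This holds for every fixed rational $0<\delta\le1$, with diagonal $A$, distinct eigenvalues and one input.*

*Proof.* Take $s=T$. On $x_0$, place $q+1$ sensors with $C_ix=x_0$ that report zero. Add $G$ *gates* with $C_ix=\beta x_0$ that report the constant $-(1+\beta)\delta$. These data arise from $x(0)=(-\delta,0,\dots,0)$ with admissible noise when all tests are attacked.

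In a YES instance, take the state from Lemma 5 with $x_0=\delta$. Only the $G$ gates and at most $T-G$ tests reject it. It is plausible, so $\widehat M_1\ge\gamma\delta$.

In a NO instance, more than $T-G$ tests reject any $x\in\mathcal X(\kappa\delta)$. Some gate must then fit $x$, which gives $\beta x_0+(1+\beta)\delta\le\kappa\delta$. Equivalently, $x_0\le(1-c^*(\kappa))\delta$. Therefore
$$\widehat M_1\le\gamma\delta\,(1-c^*(\kappa)+c)<\gamma\delta.$$
Comparing $\widehat M_1$ with $\gamma\delta$ decides the problem of Lemma 3. ∎

Together with Proposition 1, this solves Problem 2 for $\rho\ge2$ and $\kappa<1+\beta$. At $\kappa=1$, threshold voting overestimates $M_\delta$ by at most $2\delta\sigma$, and replacing $2$ by any smaller constant is NP-hard. In particular, no polynomial-time use of the partial subspace combinations of [1, Algorithm 6] improves this constant, unless P = NP.

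### E. Discussion of the assumptions

Offline computation does not remove the obstruction. The plants above depend only on $\nu$, $G$ and the fixed constants, and the list of terms enters only through the measurements. Suppose a polynomial-time algorithm achieved the guarantee of Theorem 2 or 3 using an arbitrary precomputed table of polynomial size for each plant. Then NP would be contained in P/poly.

The results also hold for energy-bounded noise. Here $\|\cdot\|$ is the root-mean-square norm over the window, and each sensor's noise record has norm at most $\delta$. Sections II and III apply unchanged. For the lower bounds we can even use modes whose responses are nearly orthogonal.

**Proposition 2.** *For $\beta>1$, Theorems 2 and 3 hold for the root-mean-square norm, with $A$ orthogonal instead of diagonal.*

The proof is in the Appendix.

## V. Comparison of the guarantees

The table gives the smallest margin $c$ attainable in polynomial time for $q=\lceil\rho s\rceil$, assuming P ≠ NP.

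| | $1\le\kappa<1+\beta$ | $1+\beta\le\kappa\le1+2\beta$ |
|---|---|---|
| $1<\rho<2$ | no finite $c$ | at most $c^*(\kappa)$, by Algorithm 1 |
| $\rho\ge2$ | exactly $c^*(\kappa)$, by (5) | at most $c^*(\kappa)$, by (5) |

With a real spectrum, Algorithm 1 has at most $2r$ branches per call, and each branch at least halves $\Phi$. The closed-loop example of [1] has four real modes, $p=11$, $q=8$ and $s=5$. For these parameters Algorithm 1 makes at most $9$ calls, whereas the enumeration in [3] requires $\binom{11}5=462$ linear programs. These figures are operation counts, and we have not run simulations.

## VI. Conclusion

For eigenvalue observable systems with bounded noise and a fixed ratio $1<q/s<2$, polynomial-time safety filtering with a margin proportional to the noise costs an inflation factor of exactly $1+\beta$ in the worst case, unless P = NP. For $q\ge2s$, the eigenspace-wise bound of [1], with a noise tolerance, has the best possible margin at every smaller inflation factor. We have not determined the best margin for $1+\beta\le\kappa<1+2\beta$. In particular, if no additive margin is allowed, our results only place the best inflation factor between $1+\beta$ and $1+2\beta$.

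## Appendix: Proof of Proposition 2

Choose a rational $\eta>0$ so small that
$$\beta'=(1-\eta)\beta\ge1,\qquad\kappa'=\frac{\kappa}{1-\eta}<1+\beta'.$$
Choose $\theta$ and $w$ as in Section IV-B for the pair $(\beta',\kappa')$.

*Plant.* Let $x_1,\dots,x_\nu$ be complex, so that $n=2\nu+1$, and take $t=n$. Let $A$ fix $x_0$ and multiply $x_j$ by $\lambda_j=e^{2\pi\mathrm ij/(t+1)}$. An anchor outputs $\operatorname{Re}((1+\mathrm i)x_j)$. A test of type $(S,b)$ outputs $\frac{\beta'}{\sqrt w}\sum_{j\in S}\operatorname{Re}((1+\mathrm i)x_j)$. By orthogonality of the discrete Fourier basis, $\|\mathcal O_ix\|$ equals, respectively,
$$\phi_i(x)=|x_j|\qquad\text{or}\qquad\phi_i(x)=\beta'\Big(\frac1w\sum_{j\in S}|x_j|^2\Big)^{1/2}.$$

To obtain rational data, multiply these outputs by $1-\eta/2$. Approximate $1/\sqrt w$ by a rational number and each $\lambda_j$ by a rational point $\tilde\lambda_j$ of the unit circle. Each sensor still depends only on its own modes, on which $\phi_i$ is a fixed multiple of the Euclidean norm. Also $|\tilde\lambda_j^\tau-\lambda_j^\tau|\le t|\tilde\lambda_j-\lambda_j|$ for $\tau\le t$. Inverse-polynomial accuracy therefore keeps the eigenvalues distinct and gives
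$$(1-\eta)\phi_i(x)\le\|\mathcal O_ix\|\le\phi_i(x).\tag{9}$$

*Scheme.* Take $\xi_0=x_0$, estimated by the time average. For $j\in[\nu]$, take $\xi_j=(1-\eta)x_j$, estimated by least squares from each anchor. By (9), this scheme satisfies (3) and has gain $\beta$.

*Lemma 5.* Define the test reports as before, with $\beta'$ in place of $\beta$. Claim 1 follows from (9) and $\phi_i(b)=\beta'$.

For Claim 2, the anchors give $|x_j|\le\kappa'\delta$. Idle tests have residual at least $(1+\beta')^2\delta-\beta'\kappa'\delta>\kappa\delta$. For an active test that fits, (9) and the Cauchy–Schwarz inequality give
$$\kappa'\delta\ge\phi_i\big((1+1/\beta')\delta b-x\big)\ge(1+\beta')\delta-\frac{\beta'}w\sum_{j\in S}b_j\operatorname{Re}x_j.$$
This is (7) for $(\beta',\kappa')$, so Lemma 4 applies with $v_j=\operatorname{Re}x_j/(\kappa'\delta)$.

*Sensors on $x_0$.* These are unchanged. A constant signal has the same norm as before. Since $t+1$ is even, the signal $(-1)^\tau R$ is still at distance at least $R$ from every constant. The proofs of Theorems 2 and 3 now apply as written. ∎
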